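# Which power networks have an energy function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical energy function and the $H$ matrix stability criterion hold for all machine parameters, but they are derived for lossless networks with constant active power loads. This paper determines how far these hypotheses can be relaxed. The network is quasi-static, with arbitrary losses and smooth static loads, and has no infinite bus. Each generator has a constant voltage amplitude and obeys a swing equation, with or without a first order governor. Consider a simply connected region in which the proper principal minors of the synchronizing matrix are positive. It is proved that an energy function, of any form, exists there for all machine parameters and set-points if and only if the generator powers, multiplied by constant positive weights, form a gradient. Otherwise, suitable machines sustain periodic oscillations arbitrarily close to an equilibrium. This can happen even when the equilibrium is small-signal stable for all machines. For reciprocal networks with analytic load laws, under a generic nondegeneracy condition, the networks that have an energy function at all load levels are then classified. They become lossless, with constant active loads, after a phase rotation at each load bus, and they include meshed networks with lossy lines.

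**Index terms:** energy function, $H$ matrix, flutter, periodic orbits, transfer conductances, voltage dependent loads.

## Notations

| Symbol | Meaning |
|---|---|
| $M,\ D$ | inertia and damping matrices |
| $R,\ T$ | governor gain and time constant matrices |
| $\theta,\ \delta=U\theta$ | rotor angles, and relative angles $\delta_i=\theta_i-\theta_1$ |
| $\theta_{ik},\ \partial_k$ | $\theta_i-\theta_k$ and $\partial/\partial\theta_k$ |
| $K$ | synchronizing matrix $\partial P/\partial\theta$ |
| $\mathcal H,\ H$ | $K$ without its first column, and without its first row and column |
| $A$ | system matrix of the linearized dynamics |
| $Y$ | admittance matrix |
| $\mathbf 1,\ \mathbf e_1,\ j$ | vector of ones, first unit vector, $\sqrt{-1}$ |

## I. Introduction

Ginzburg-Ganz, Levron, Belikov and Weiss [1] have shown that in a lossless network with constant power loads at arbitrary buses, small-signal stability is decided by one symmetric matrix $H$. The inertia and damping of the machines play no role. The nonlinear counterpart of this symmetry is the classical energy function [2], [3], on which the direct methods of transient stability analysis rest.

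Real lines have losses, and real loads depend on voltage. Energy functions for such systems have been sought for decades. It is known that no single construction covers all lossy systems [4], [5], and that particular lossy systems oscillate [6]–[8]. These facts do not say which networks have an energy function. For a given network, an unknown function, perhaps depending on the machines in a complicated way, might still exist. In [1] it is observed that $H$ is nearly symmetric for resistive loads, and it is suggested that the relevant spectrum remains real.

**The main result**, Theorem 2, shows that no such unknown function can be available for all machines. In a normal operating region, as defined in Section II, either the classical function works after the machines are given constant weights, or some machines produce a periodic orbit. A periodic orbit excludes every energy function.

The contributions are the following:

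1. A necessary and sufficient condition for the existence of energy functions for all machines is proved, for an arbitrary smooth power-angle map in a normal operating region.
2. Two obstructions are shown to account for every failure. One is linear. The other is a nonlinear resonance which no eigenvalue test can detect.
3. Nondegenerate reciprocal networks with analytic load laws are classified by an explicit test on $Y$ and the loads (Theorem 6). Networks that pass it obey the criterion of [1], even if they are lossy. Networks that fail it can be made to oscillate near almost every normal operating point.

Section II states the model, Section III proves the main result, and Section IV gives the classification. Earlier work is discussed in Section V. Sections VI–VIII contain case studies, the last of which answers the real spectrum question of [1] in the negative.

## II. Problem formulation

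The following assumptions are used.

- There are $G\ge2$ generators, each with a constant internal voltage amplitude, and no infinite bus.
- The network and the loads are quasi-static. The generator powers $P=f(\theta)$ are $C^\infty$ functions of $\delta=U\theta$, defined for $\delta$ in an open set $\Omega\subset\mathbb R^{G-1}$. Nothing else is assumed about lines or loads until Section IV.
- Angles are real numbers, so a pole-slipping motion does not count as periodic.

The dynamics are

$$M\dot\omega+D\omega+Rg=P_{ref}-f(\theta),\qquad T\dot g+g=\omega,\qquad \dot\theta=\omega, \tag{1}$$

with state $x=(\delta,\omega,g)$. For *governed machines*, $M,D,R,T$ are positive diagonal matrices. For *swing machines*, $M,D$ are positive diagonal, $R=0$, and $g$ is omitted. This is the model of [1] with diagonal $M,D$. The word *machines* refers to either type.

An *energy function* is a continuous function of $x$, defined for all states with $\delta\in\Omega$, that is strictly decreasing along every nonconstant trajectory. It may depend on $M,D,R,T,P_{ref}$ in any way. A *periodic orbit* is a nonconstant periodic trajectory $x(t)$ with $\delta(t)\in\Omega$.

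Let $K=\partial f/\partial\theta=\mathcal HU$, so that $K\mathbf 1=0$. A point is called *normal* if all principal minors of $K$ of order at most $G-1$ are positive. This is an open condition. It holds if $K_{ik}<0$ for all $i\neq k$, by diagonal dominance. It also holds if $K$ is symmetric and $H>0$.

At a normal point, let $w_i>0$ be the minor obtained by deleting row and column $i$. Since $K$ has rank $G-1$,

$$\operatorname{adj}K=\mathbf 1w^\top,\qquad w^\top K=0 . \tag{2}$$

Up to scale, the $w_i$ are the reciprocals of the penalty factors used in economic dispatch. Let $B$ be the second derivative of $f$, a symmetric bilinear map with $B(\mathbf 1,\cdot)=0$. The *loss curvature* is the symmetric form

$$\Gamma(y,z)=w^\top B(y,z).$$

For $z\in\mathbb C^G$ with no zero entry, put

$$\Lambda(z)=\operatorname{diag}\big((Kz)_i/z_i\big),\qquad\text{so that}\qquad (K-\Lambda(z))z=0 .$$

**Lemma 1.** *At a normal point:*

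1. *The set of $b\in\mathbb R^G$ with $\Lambda(b)>0$ is open and nonempty.*
2. *For each $\lambda>1$, the rational function $b\mapsto\det(K-\lambda\Lambda(b))$ on $\mathbb R^G$ is not identically zero.*

*Proof.* All principal minors of $H$ are positive, so there is a vector $y$ such that $y$ and $Hy$ have positive entries [9]. Let $b=(0,y)-h\mathbf 1$ with $h>0$ small. For $i\geq2$, both $b_i$ and $(Kb)_i$ are positive. Also $b_1<0$, and $(Kb)_1<0$ by (2). This proves 1).

For 2), let $b=\mathbf 1+h\mathbf e_1$. Then $\Lambda(b)=O(h)$ and

$$\det(K-\lambda\Lambda(b))=-\lambda c_1+\lambda^2c_2+O(h^3),$$

where $c_1,c_2$ do not depend on $\lambda$. By (2),

$$c_1=\sum_iw_i\Lambda_{ii}(b)=-w_1K_{11}\frac{h^2}{1+h}.$$

The determinant vanishes at $\lambda=1$, so $c_2=c_1+O(h^3)$. It therefore equals $\lambda(\lambda-1)c_1+O(h^3)$, which is nonzero for small $h\ne0$. ∎

## III. The main result

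**Notation and terminology.** If $P_{ref}=f(\theta^*)$, then $x^*=(U\theta^*,0,0)$ is an equilibrium of (1) for all machines. The point $\theta^*$ is called *oscillatory* if, for this $P_{ref}$, every neighborhood of $x^*$ contains a periodic orbit for some choice of machines. Simply connected sets are understood to be connected.

**Theorem 2.** *Let $\Omega$ be simply connected. Assume that every point of $\Omega$ is normal, or that $f$ is real analytic and at least one point is normal. Then the following are equivalent:*

1. *For all machines and all $P_{ref}$, system (1) has an energy function.*
2. *For all machines and all $P_{ref}$, system (1) has no periodic orbit.*
3. *No normal point is oscillatory.*
4. *There is a constant positive diagonal matrix $W$ such that $WK$ is symmetric throughout $\Omega$. Equivalently, $Wf$ is a gradient.*

*If $f$ is real analytic and these conditions fail, then almost every normal point is oscillatory.*

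**Remarks concerning the theorem:**

- When 4) holds, the energy function is the classical one with weights, see (7).
- When 4) fails, shrinking the region around an oscillatory point does not help. No neighborhood of $x^*$ lies in its region of attraction for all machines.
- The theorem concerns all machine parameters together. A network that violates 4) may still have an energy function for particular machines.

The proof needs a way to construct periodic orbits. The lowest harmonics of the orbit will be prescribed, and the machine parameters will be the unknowns. Define

$$\Phi_p(s)=Ms^2+Ds+Cs(sI+\tau)^{-1},\qquad C=RT^{-1},\quad\tau=T^{-1}.$$

For swing machines the last term is absent, $p=(M,D)$ and $n_0=1$. For governed machines, $p=(M,D,C,\tau)$ and $n_0=2$. For the moment, $p\in\mathbb R^{2n_0G}$ may have entries of any sign. The $n$th Fourier coefficient of a $2\pi$-periodic function $q$ is denoted by $[q]_n$.

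**Lemma 3.** *Let $\theta^*$ be normal and $K=K(\theta^*)$. For $1\le n\le n_0$, let $z_n(\varepsilon)\in\mathbb C^G$ be smooth, with no zero entry at $\varepsilon=0$. Let $p_0$ have $M>0$, and assume that:*

*(a) the map $p\mapsto(\Phi_p(jn))_{1\le n\le n_0}\in\mathbb C^{n_0G}$ has an invertible derivative at $p_0$;*

*(b) $(K+\Phi_{p_0}(jn))z_n(0)=0$ for $1\le n\le n_0$;*

*(c) $K+\Phi_{p_0}(jn)$ is invertible for $n>n_0$.*

*Then for $(\varepsilon,\vartheta)$ near $(0,\theta^*)$, the equations*

$$\Phi_p(jn)[q]_n+\left[\frac{f(\vartheta+\varepsilon q)-f(\vartheta)}{\varepsilon}\right]_n=0,\qquad n\ge1, \tag{3}$$

*have a locally unique smooth solution $(p,q)$ in which $q$ is real, $[q]_0=0$, and $[q]_n=z_n(\varepsilon)$ for $1\le n\le n_0$. At $(0,\theta^*)$, $p=p_0$ and $q$ has no higher harmonics.*

*Suppose further that $p$ has positive entries for $\varepsilon>0$, and that $r=\varepsilon^{n_0-1}(D+R)\mathbf 1$ extends to a smooth positive vector near $(0,\theta^*)$. Then $\theta^*$ is oscillatory.*

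*Proof.* Let $\eta$ be the part of $q$ made of the harmonics $|n|>n_0$, taken in the periodic Sobolev space of order two. The quotient in (3) equals $\int_0^1K(\vartheta+h\varepsilon q)q\,dh$. Hence the left side of (3) defines a smooth map of $(p,\eta,\varepsilon,\vartheta)$ into the $L^2$ functions of zero mean. By (b), this map vanishes at $(p_0,0,0,\theta^*)$.

Its derivative in $(p,\eta)$ at this point is block diagonal. The block from $p$ to the harmonics $n\le n_0$ is invertible by (a), because the $z_n(0)$ have no zero entry. The other block multiplies $[\eta]_n$ by $K+\Phi_{p_0}(jn)$. It is invertible by (c), since the inverses of these matrices are $O(n^{-2})$. The implicit function theorem gives the first claim.

Now put $\theta(t)=\vartheta+\varepsilon^{n_0-1}\nu t\mathbf 1+\varepsilon q(t)$ with $\nu\in\mathbb R$. For governed machines, let $g$ be the periodic solution of $T\dot g+g=\dot\theta$. By (3), all the nonzero harmonics in (1) balance. The mean values balance if

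$$\nu r+[f(\vartheta+\varepsilon q)]_0=f(\theta^*).$$

Fix $\vartheta_1=\theta_1^*$. At $\varepsilon=0$ this equation has the solution $\nu=0$, $\vartheta=\theta^*$. Its Jacobian in $(\nu,\vartheta_2,\dots,\vartheta_G)$ is $[\,r\ \ \mathcal H\,]$, which is invertible because the range of $\mathcal H$ is $w^\perp$ and $w^\top r>0$. So it is solvable for small $\varepsilon>0$. The resulting state trajectory is periodic and nonconstant, and it tends uniformly to $x^*$ as $\varepsilon\to0$. ∎

The first obstruction is linear.

**Proposition 4.** *If $\operatorname{diag}(w)K$ is not symmetric at a normal point, then this point is oscillatory, and swing machines suffice. Moreover, for some swing machines $A$ has an eigenvalue with positive real part.*

*Proof.* Let $\mathcal Q=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta<0\}$ and $\chi(\zeta)=\det(K-\operatorname{diag}\zeta)$.

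*Step 1: $\chi$ has a zero in $\mathcal Q^G$.* This claim is unaffected by positive row scalings. So in this step $K$ is replaced by $\operatorname{diag}(w)K$, which has zero row and column sums. Then $H$ is not symmetric, so $G\ge3$ and $(H^{-1})_{ik}\ne(H^{-1})_{ki}$ for some $i,k\ge2$.

Let $\hat K$ be the Schur complement of $K$ onto the indices $\{1,i,k\}$. It has zero row and column sums and positive proper principal minors. It is not symmetric, since its $\{i,k\}$ block is the inverse of the corresponding block of $H^{-1}$. After renumbering,

$$\hat K=\begin{bmatrix}\kappa_2+\kappa_3&c-\kappa_3&-c-\kappa_2\\-c-\kappa_3&\kappa_1+\kappa_3&c-\kappa_1\\c-\kappa_2&-c-\kappa_1&\kappa_1+\kappa_2\end{bmatrix},\qquad c\ne0 .$$

The diagonal is positive, so it may be assumed that $\kappa_1,\kappa_2>0$. Put $Q(y)=y_1y_2+y_2y_3+y_3y_1$. Each $2\times2$ principal minor equals $\Delta=Q(\kappa)+c^2>0$. For $\zeta_i=\Delta/y_i$, expansion of the determinant gives

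$$\det(\hat K-\operatorname{diag}\zeta)=-\frac{\Delta^2}{y_1y_2y_3}\big(Q(y-\kappa)+c^2\big).$$

This vanishes for

$$y_1=\kappa_1+h(j-1),\qquad y_2=\kappa_2+h(j-1),\qquad y_3=\kappa_3+\frac{c^2(1+j)}{4h}+\frac{h(1-j)}2 .$$

For small $h>0$ these numbers lie in the open first quadrant, so $\zeta\in\mathcal Q^3$.

When the other $G-3$ variables tend to $0$ within $\mathcal Q$, $\chi$ tends to a nonzero constant multiple of $\det(\hat K-\operatorname{diag}\zeta)$. By Hurwitz's theorem, $\chi$ has a zero in $\mathcal Q^G$.

*Step 2: a null vector with no zero entry.* The polynomial $\chi$ is affine in each variable, so the factors in any factorization $\chi=\chi_1\chi_2$ involve disjoint variables. As $\chi(0)=0$, one factor, say $\chi_1$, vanishes at $0$. If $\zeta_i$ occurred in $\chi_2$, then $\partial\chi/\partial\zeta_i$ would vanish at $0$, whereas it equals $-w_i$. Hence $\chi$ is irreducible.

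The zeros of $\chi$ at which all partial derivatives are nonzero include $0$. They form a nonempty Zariski open subset of an irreducible complex variety, so they are dense in it. Choose such a zero $\zeta$ in $\mathcal Q^G$. Then $\operatorname{adj}(K-\operatorname{diag}\zeta)$ has no zero on its diagonal, and its columns are multiples of the null vector $z$. Thus $z$ has no zero entry, and $\Lambda(z)=\operatorname{diag}\zeta$.

*Step 3: the orbit.* Define real diagonal $M,D$ by $\Lambda(z)=M-jD$. They are positive for $z$ in a nonempty open set. For each $n\ge2$, $\det(K-n^2M+jnD)$ is a rational function of $(\operatorname{Re}z,\operatorname{Im}z)$. By Lemma 1 it is not identically zero, even on real $z$. So $z$ can be chosen such that all these determinants are nonzero. Lemma 3 now applies with $z_1=z$ and $r=D\mathbf 1$.

Finally, for $s$ near $j$ with $\operatorname{Re}s>0$, the equation $Ms^2+Ds=-\Lambda(z)$ still has a positive diagonal solution $M,D$. For these machines, $s$ is an eigenvalue of $A$, with eigenvector $(\delta,\omega)=(Uz,sz)$. ∎

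The second obstruction is a 1:2 resonance between the common frequency mode of the governors and an electromechanical mode.

**Proposition 5.** *If $\Gamma\ne0$ at a normal point, then this point is oscillatory, with governed machines.*

*Proof.* *Step 1: the two modes.* For real $z$, let $m(z)^\top$ be the first row of $\operatorname{adj}(K-\Lambda(z))$, scaled so that $m(z)^\top z=1$. This is a rational function of $z$. Wherever the scaling is possible, the range of $K-\Lambda(z)$ is $m(z)^\perp$. By (2) it is possible at $z=\mathbf 1$, and $m(\mathbf 1)=w/(\mathbf 1^\top w)$.

Choose $y$ with $\Gamma(y,y)\ne0$. Then choose a real $b$ such that $\Lambda(b)>0$, $m(b)$ is defined, and

$$\Gamma(y,b)\ne0,\qquad m(b)^\top B(y,y)\ne0,\qquad \det\Big(K-\tfrac{n^2-1}3\Lambda(b)\Big)\ne0\quad(n\ge3).$$

The first inequality holds at $b=y$, the second at $b=\mathbf 1$, and each of the others holds somewhere by Lemma 1. The functions involved are rational, so all the inequalities hold for almost every $b$. By Lemma 1, $\Lambda(b)>0$ can be arranged as well.

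Let $a=\mathbf 1+hy$. Since $B(\mathbf 1,\cdot)=0$,

$$\alpha:=m(a)^\top B(a,b)=h\,\frac{\Gamma(y,b)}{\mathbf 1^\top w}+O(h^2),\qquad \beta:=m(b)^\top B(a,a)=h^2\,m(b)^\top B(y,y).$$

For small $h$ of the right sign, $\alpha\beta<0$.

*Step 2: the machines at $\varepsilon=0$.* Define $p_0$ by

$$M=\tfrac13\big(\Lambda(b)-\Lambda(a)\big),\qquad C=\tfrac13\big(\Lambda(b)-4\Lambda(a)\big),\qquad D=\tau=0 .$$

Since $\Lambda(a)=O(h)$, both $M$ and $C$ are positive for small $h$. Now $\Phi_{p_0}(jn)=C-n^2M$ equals $-\Lambda(a)$ for $n=1$ and $-\Lambda(b)$ for $n=2$.

Condition (c) of Lemma 3 holds for small $h$. For large $n$ it holds uniformly in $h$, and for the finitely many other $n$ it follows by continuity from the choice of $b$. The differential of $\Phi_p(jn)$ at $p_0$ is

$$dC-n^2dM+j\big(n\,dD+n^{-1}C\,d\tau\big), \tag{4}$$

so (a) holds too. From now on $h$ is fixed.

*Step 3: the dissipation is positive.* Choose $\rho$ with $\rho^2=-\beta/(2\alpha)$, with the sign that makes $\sigma:=-\rho\alpha$ positive. Then $\rho\sigma=\beta/2$. Consequently there are real vectors $a',b'$ such that

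$$(K-\Lambda(a))a'=-\sigma a-\rho B(a,b),\qquad (K-\Lambda(b))b'=\rho\sigma b-\tfrac12B(a,a), \tag{5}$$

because the right sides are orthogonal to $m(a)$ and $m(b)$ respectively. Apply Lemma 3 with

$$z_1=a+j\varepsilon a',\qquad z_2=j\rho b+\varepsilon b'.$$

For $\varepsilon=0$ and any $\vartheta$ near $\theta^*$, equations (3) are solved with no higher harmonics and with real $\Phi_p(j),\Phi_p(2j)$. By local uniqueness, $D=\tau=0$ whenever $\varepsilon=0$. Hence $D/\varepsilon$ and $\tau/\varepsilon$ are smooth functions of $(\varepsilon,\vartheta)$.

At $\vartheta=\theta^*$, the quotient in (3) is $Kq+\frac\varepsilon2B(q,q)+O(\varepsilon^2)$. Let $\Phi_n'$ be the derivative of $\Phi_p(jn)$ in $\varepsilon$ at $(0,\theta^*)$. Differentiation of (3) for $n=1,2$ gives

$$\begin{aligned}\Phi_1'a+j(K-\Lambda(a))a'+j\rho B(a,b)&=0,\\ j\rho\,\Phi_2'b+(K-\Lambda(b))b'+\tfrac12B(a,a)&=0 .\end{aligned} \tag{6}$$

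The matrices $\Phi'_n$ are diagonal and $a,b$ have no zero entry. So (5) and (6) yield $\Phi_1'=\Phi_2'=j\sigma I$. By (4), at $(0,\theta^*)$,

$$D/\varepsilon=\tfrac13\sigma I>0,\qquad \tau/\varepsilon=\tfrac23\sigma C^{-1}>0 .$$

Thus $p$ is positive for small $\varepsilon>0$, and $r=\varepsilon D\mathbf 1+C(\tau/\varepsilon)^{-1}\mathbf 1$ is smooth and positive. The second part of Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* The implications 1) ⇒ 2) ⇒ 3) are immediate.

Assume 3). By Propositions 4 and 5, $\operatorname{diag}(w)K$ is symmetric and $\Gamma=0$ at every normal point. Let $\hat w=w/(\mathbf 1^\top w)$. Differentiating $\hat w^\top K=0$ and using $\Gamma=0$ gives $(\partial_k\hat w)^\top K=0$. So $\partial_k\hat w$ is a multiple of $\hat w$. Its entries sum to zero, hence it vanishes. Thus $W=\operatorname{diag}(\hat w)$ is locally constant on the set of normal points. If this set is $\Omega$, then 4) follows. If $f$ is analytic, the symmetry of $WK$ extends from a ball to all of $\Omega$.

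Assume 4). Then $\mathbf 1^\top WK=0$, so $\mathbf 1^\top Wf$ is constant. Choose $\omega_0\in\mathbb R$ such that $P_0=P_{ref}-\omega_0(D+R)\mathbf 1$ satisfies $\mathbf 1^\top W(f-P_0)=0$. The form $\sum_iW_{ii}(f_i-P_{0,i})\,d\theta_i$ is then a closed form in $\delta$, so it equals $d\Pi(\delta)$ for some function $\Pi$ on $\Omega$. Put

$$\mathcal E=\Pi(\delta)+\tfrac12\sum_iW_{ii}\big[M_i(\omega_i-\omega_0)^2+R_iT_i(g_i-\omega_0)^2\big]. \tag{7}$$

Along (1),

$$\dot{\mathcal E}=-\sum_iW_{ii}\big[D_i(\omega_i-\omega_0)^2+R_i(g_i-\omega_0)^2\big].$$

If this vanishes on a time interval, then $x$ is constant. So $\mathcal E$ is an energy function, and 1) holds.

Finally, let $f$ be analytic and let 4) fail. By the argument above, $\Gamma$ and the skew part of $\operatorname{diag}(w)K$ cannot both vanish identically. Both are analytic, so one of them is nonzero almost everywhere. Propositions 4 and 5 give the last claim. ∎

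## IV. Classification of networks with arbitrary loads

Let there be $L\ge0$ load buses, and let $Y=Y^\top$ be the admittance matrix, which may include losses and constant impedance loads. The bus phasors are $u$, with amplitudes $V$. At the generators, $u_i=V_ie^{j\theta_i}$ with $V_i$ fixed. Load $\ell$ consumes the complex power

$$-u_\ell\overline{(Yu)_\ell}=S_\ell+\mu_\ell\varphi_\ell(V_\ell). \tag{8}$$

The load law $\varphi_\ell:(0,\infty)\to\mathbb C$ is real analytic, which covers polynomial and exponential load models. The numbers $S_\ell\in\mathbb C$ and $\mu_\ell\in\mathbb R$ are the *load levels*.

An *operating point* is a triple $(\theta,u_L,\mu)$ in the connected set $\mathbb R^G\times(\mathbb C\setminus\{0\})^L\times\mathbb R^L$, with $S$ determined by (8). "Almost every" refers to Lebesgue measure on this set. The point is *regular* if the real Jacobian of (8) in $u_L$ is invertible. Near a regular point, fixing $S$ and $\mu$ defines an analytic map $f$. Normal operating points are understood to be regular.

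It is assumed that $Y_{LL}$ is invertible. Put

$$Z=Y_{LL}^{-1},\qquad F=-ZY_{LG},\qquad Y^r=Y_{GG}-Y_{GL}ZY_{LG}.$$

The network is *nondegenerate* if $F$ has no zero entry and $\operatorname{Im}Y^r_{ik}\ne0$ for $i\ne k$. Suppose that the load buses form a connected subgraph to which every generator is attached. With inductive lines and no shunts, all these numbers are positive. So nondegeneracy holds for almost all admittances on such a graph.

The network is called *rotated lossless* if there are angles $\psi_a$, equal to zero at the generators, such that:

- $e^{j(\psi_a+\psi_b)}Y_{ab}$ is purely imaginary for all buses $a,b$, except possibly when $a=b$ is a generator;
- $\operatorname{Re}\big(e^{-2j\psi_\ell}\varphi_\ell(V)\big)$ does not depend on $V$, for every load $\ell$.

**Theorem 6.** *Let the network be nondegenerate.*

1. *If it is rotated lossless, then $K$ is symmetric at every regular operating point. Hence (7), with $W=I$, is an energy function on every simply connected domain of $f$, for all load levels and all machines.*
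2. *If it is not rotated lossless, then almost every normal operating point is oscillatory. If $G\ge3$, swing machines suffice, and almost every normal operating point is also unstable for some swing machines.*

In case 1), $\mathcal H=U^\top H$ with $H$ symmetric, so Theorem 2 of [1] applies unchanged. For swing machines and invertible $H$, the number of unstable eigenvalues of $A$ equals the number of negative eigenvalues of $H$.

*Proof.* Let $J_\ell=\overline{(S_\ell+\mu_\ell\varphi_\ell(V_\ell))}/\bar u_\ell$ be the load currents, and let $u^0=Fu_G$ be the open-circuit voltages. Then $u_L=u^0-ZJ$, and the generator currents are $Y^ru_G+F^\top J$. So for $i\ne k$,

$$\begin{aligned}K_{ik}&=K^0_{ik}+\operatorname{Re}\sum_\ell F_{\ell i}\bar u_i\,\partial_kJ_\ell,\\ K^0_{ik}&=V_iV_k\big(\operatorname{Re}Y^r_{ik}\sin\theta_{ik}-\operatorname{Im}Y^r_{ik}\cos\theta_{ik}\big).\end{aligned} \tag{9}$$

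*Rotations.* Let $\Psi=\operatorname{diag}(e^{j\psi_a})$, with $\psi_a=0$ at the generators. Replace $u$ by $\Psi^{-1}u$ and $Y$ by $\Psi Y\Psi$, and multiply $S_\ell$ and $\varphi_\ell$ by $e^{-2j\psi_\ell}$. This preserves (8), $f$ and $Y^r$, and it multiplies row $\ell$ of $F$ by $e^{-j\psi_\ell}$. Since $Y_{LG}=-Y_{LL}F$, the network is rotated lossless exactly when some rotation gives

$$\operatorname{Re}Y^r_{ik}=0\ \ (i\ne k),\qquad F\text{ real},\qquad \operatorname{Re}\varphi_\ell'\equiv0,\qquad \operatorname{Re}Z=0 . \tag{10}$$

*An identity.* Suppose that the first two conditions in (10) hold, and write $\{x,y\}=\partial_ix\,\partial_ky-\partial_kx\,\partial_iy$. Then $F_{\ell i}\bar u_i=j\,\partial_i\bar u^0_\ell$, so (9) gives

$$K_{ki}-K_{ik}=\operatorname{Im}\sum_\ell\{\bar u^0_\ell,J_\ell\}.$$

Substitute $\bar u^0=\bar u_L+\bar Z\bar J$. Using $Z=Z^\top$ and $\{\bar u_\ell,J_\ell\}=\mu_\ell\overline{\varphi_\ell'}\,\{\bar u_\ell,u_\ell\}/(2V_\ell)$, it follows that

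$$K_{ki}-K_{ik}=\sum_\ell\frac{\mu_\ell\operatorname{Re}\varphi'_\ell(V_\ell)}{V_\ell}\operatorname{Im}(\partial_i\bar u_\ell\,\partial_ku_\ell)+2\sum_{\ell,m}\operatorname{Re}Z_{\ell m}\operatorname{Im}(\partial_i\bar J_m\,\partial_kJ_\ell). \tag{11}$$

This proves 1).

*Part 2) for $G\ge3$.* For distinct $i,k,n$, consider

$$K_{ik}K_{kn}K_{ni}-K_{ki}K_{nk}K_{in}. \tag{12}$$

If one of these numbers is nonzero at a normal point, then $\operatorname{diag}(w)K$ is not symmetric and Proposition 4 applies. Each is an analytic function of the operating point, divided by a power of the Jacobian determinant of (8). So it is either nonzero almost everywhere or identically zero. It suffices to derive (10) when all the expressions (12) vanish identically.

At any $\theta$ with all $u^0_\ell\ne0$, the point with zero load levels is regular. The solution is analytic in the load levels near it. Only such $\theta$ are used below.

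*Step 1: zero load.* Suppose that $\operatorname{Re}Y^r_{ik}\ne0$. Since also $\operatorname{Im}Y^r_{ik}\ne0$, there is a value of $\theta_{ik}$ with $K^0_{ik}=0\ne K^0_{ki}$. For generic $\theta_n$, expression (12) formed from $K^0$ is then nonzero. This is impossible, since it is a trigonometric polynomial that vanishes on a dense set. So the first condition in (10) holds, and $K^0_{ik}=K^0_{ki}$ is a nonzero multiple of $\cos\theta_{ik}$.

Now multiply a given set of load levels by $\varepsilon$. Suppose that $K_{ki}-K_{ik}=\varepsilon^dN_{ik}+O(\varepsilon^{d+1})$ for all pairs, with $d\ge1$. The coefficient of $\varepsilon^d$ in (12) gives

$$N_{ik}K^0_{kn}K^0_{ni}+N_{kn}K^0_{ni}K^0_{ik}+N_{ni}K^0_{ik}K^0_{kn}=0 .$$

Therefore

$$N_{ik}=0\quad\text{when }\cos\theta_{ik}=0\text{ and the other angles are generic.} \tag{13}$$

Generic values of the other angles make all $u^0_\ell$ nonzero, because $F$ has no zero entry.

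*Step 2: first order in $S$.* Let only $S_\ell$ be nonzero. To first order, $J_\ell=\varepsilon\bar S_\ell/\bar u^0_\ell$, and (9) gives

$$N_{ik}=2\operatorname{Im}(F_{\ell i}\bar F_{\ell k})\operatorname{Re}\big(S_\ell u_iu_k/(u^0_\ell)^2\big). \tag{14}$$

As $S_\ell$ is arbitrary, (13) shows that $F_{\ell i}\bar F_{\ell k}$ is real. After the rotation $\psi_\ell=\arg F_{\ell1}$, the matrix $F$ is real and (11) is available.

*Step 3: first order in $\mu$.* Let only $\mu_\ell=1$ be nonzero. By (11),

$$N_{ik}=\frac{\operatorname{Re}\varphi'_\ell(|u^0_\ell|)}{|u^0_\ell|}\,F_{\ell i}F_{\ell k}V_iV_k\sin\theta_{ki}. \tag{15}$$

When $\cos\theta_{ik}=0$, the number $F_{\ell i}u_i+F_{\ell k}u_k$ is nonzero. So $|u^0_\ell|$ sweeps an interval as the other angles vary. By (13) and analyticity, $\operatorname{Re}\varphi_\ell'\equiv0$.

*Step 4: second order in $S$.* Let $\mu=0$ and put $\xi_\ell=S_\ell/(u^0_\ell)^2$. Now $d=2$, and (11) gives

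$$N_{ik}=2\sum_{\ell,m}\operatorname{Re}Z_{\ell m}\,F_{mi}F_{\ell k}\operatorname{Im}(\xi_m\bar\xi_\ell u_i\bar u_k). \tag{16}$$

For fixed $\theta$, the vector $\xi$ is arbitrary. Taking it real in (13) gives

$$\operatorname{Re}Z_{\ell m}\Big(\frac{F_{\ell i}}{F_{mi}}+\frac{F_{\ell k}}{F_{mk}}\Big)=0\qquad\text{for all } i\ne k .$$

Three nonzero numbers cannot have all their pairwise sums equal to zero. Hence $\operatorname{Re}Z=0$, and (10) is proved.

*Part 2) for $G=2$.* Proposition 5 is used instead, and (12) is replaced by

$$\Gamma(\mathbf e_1,\mathbf e_1)=K_{21}\partial_1K_{12}-K_{12}\partial_1K_{21}.$$

Suppose that this vanishes identically. At zero load it equals $-2V_1^2V_2^2\operatorname{Re}Y^r_{12}\operatorname{Im}Y^r_{12}$, which settles Step 1. The ratio $K_{21}/K_{12}$ is locally independent of $\theta$. So (13) is replaced by $N_{12}=c\cos\theta_{12}$ on an interval, where $c$ depends only on the load levels.

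- From (14), $\operatorname{Im}(F_{\ell1}\bar F_{\ell2})u_1u_2$ is a constant multiple of $(u_\ell^0)^2\cos\theta_{12}$. This identity extends to all $\theta$, and setting $\cos\theta_{12}=0$ settles Step 2.
- In (15), $u^0_\ell$ vanishes at no more than one of $\theta_{12}=0,\pi$, and nowhere else modulo $2\pi$. Analytic continuation to the other point gives $c=0$, which settles Step 3.
- From the coefficient of $S_m\bar S_\ell$ in (16), the function $\operatorname{Re}Z_{\ell m}(F_{m1}F_{\ell2}u_1\bar u_2-F_{\ell1}F_{m2}\bar u_1u_2)$ is a constant multiple of $(u^0_m\bar u^0_\ell)^2\cos\theta_{12}$. The latter is a trigonometric polynomial of degree three. The former has degree one unless $\operatorname{Re}Z_{\ell m}=0$, which settles Step 4. ∎

## V. Comparison to related previous results

**Nonexistence of energy functions.** Narasimhamurthi [4] showed that the standard energy function cannot be adapted smoothly to line losses. Chiang [5] showed that there is no general energy function for lossy systems, although one exists on compact sets when the conductances are small enough for the given machines. These are the closest earlier results. Theorems 2 and 6 replace the absence of a general construction by a criterion for each network, and they include voltage dependent loads. There is no conflict with [5], because here the network is fixed first and the machines vary.

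**Passivity.** Ishizaki, Nishino and Chakrabortty [10] showed that losslessness is necessary for an equilibrium-independent passivity property. Chevalier, Vorobev and Turitsyn [11] showed that no quadratic supply rate makes all the standard components passive. Such results exclude a type of certificate, whereas a periodic orbit excludes all energy functions. The networks of Section VII also show that lossless lines are not necessary for an energy function.

**Oscillations.** Hopf bifurcation and flutter in lossy or loaded networks are studied in [6]–[8], and the role of nearly equal modal frequencies is discussed in [12]. Proposition 4 shows that flutter is possible at every normal point where $K$ is not diagonally symmetrizable. A related theorem of Al Ahmadieh and Vinzant [13] gives Hermitian representations of real multiaffine determinantal polynomials with no zeros in a product of upper half-planes. Here only quadrants are available. The sign condition $\alpha\beta<0$ in Proposition 5 is the classical condition for an explosive 1:2 resonance, which goes back to Cherry [14]. The point added here is that any nonzero loss curvature allows it to be met with first order governors.

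**Rotations.** A common rotation of the powers is a known way to treat a uniform ratio of resistance to reactance, see [15]. It does not preserve the swing equation, which involves the true active power. The rotations in Theorem 6 may differ between buses, and they leave the generators untouched.

## VI. Case study 1: Two machines and a lossy line

Let $G=2$, $L=0$ and $V_1V_2Y_{12}=a+jb$, with $b>0$ and $a\ne0$. Up to constants,

$$f_1=a\cos\theta_{12}+b\sin\theta_{12},\qquad f_2=a\cos\theta_{12}-b\sin\theta_{12}.$$

A point is normal when $b\cos\theta_{12}>|a\sin\theta_{12}|$. For $G=2$, the matrix $\operatorname{diag}(w)K$ is always symmetric. So (7), applied to the linearized system at a normal point, is a positive definite energy function. By LaSalle's principle, $A$ is stable for all machines.

However, $\Gamma(\mathbf e_1,\mathbf e_1)=-2ab\neq0$. By Proposition 5, every normal point is oscillatory, however small the resistance. Small-signal stability for all machines therefore does not imply a region of attraction common to all machines.

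## VII. Case study 2: Lossy networks with an exact energy function

Fix $0<\psi<\pi/4$ and take any connected network of load buses, meshed or not, with the following data.

- Each line between load buses has resistance-to-reactance ratio $\tan2\psi$.
- Generator $i$ is attached to its terminal bus through the admittance $y_i=-j|y_i|e^{j\psi}$, whose ratio is $\tan\psi$.
- This terminal bus carries a resistive load of conductance $|y_i|\sin\psi/\cos2\psi$. There are no other shunts.
- Constant power loads are placed arbitrarily.

Since

$$y_i+\frac{|y_i|\sin\psi}{\cos2\psi}=-je^{2j\psi}\,\frac{|y_i|\cos\psi}{\cos2\psi},$$

every entry of $Y_{LL}$ is a real multiple of $je^{2j\psi}$. Every entry of $Y_{LG}$ is a real multiple of $je^{j\psi}$. So the network is rotated lossless, with $\psi_\ell=-\psi$. The proof of part 1) of Theorem 6 uses only the invertibility of $Y_{LL}$, which holds here.

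Every line of this network dissipates power. Nevertheless, (7) is an exact energy function and the $H$ matrix criterion is exact.

## VIII. Case study 3: A nonreal spectrum caused by one resistive load

It is suggested in [1, Section IV] that $UM^{-1}\mathcal H$ has a real spectrum whenever $D=\gamma M$. Connect three generators of unit voltage, through unit reactances, to one load of unit conductance. Then

$$K_{ik}=\tfrac1{10}(\sin\theta_{ik}-3\cos\theta_{ik}),\qquad i\ne k .$$

Take $\theta=(\phi,0,-\phi)$ with $\sin\phi=5/13$ and $\cos\phi=12/13$. This gives

$$K=\frac1{1690}\begin{bmatrix}640&-403&-237\\-533&936&-403\\-477&-533&1010\end{bmatrix}.$$

The point is normal, and $H$ is strictly diagonally dominant with positive eigenvalues. For $M^{-1}=\operatorname{diag}(29,18,21)$, the eigenvalues of $UM^{-1}\mathcal H$ are the nonzero eigenvalues of $M^{-1}K$:

$$\lambda=\frac{28309\pm j\sqrt{137138}}{1690}\approx16.75\pm0.219j .$$

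So the spectrum need not be real. For $D=\gamma M$, the roots of $s^2+\gamma s+\lambda$ are eigenvalues of $A$. The equilibrium is therefore unstable for

$$\gamma<|\operatorname{Im}\lambda|/\sqrt{\operatorname{Re}\lambda}\approx0.0535 .$$

## IX. Discussion and conclusions

In a simply connected normal operating region, system (1) has an energy function for all machines exactly when the weighted generator powers form a gradient. Among nondegenerate reciprocal networks with analytic load laws, only the rotated lossless ones keep this property on an open set of normal operating points. For three or more generators, these are also the only ones whose normal operating points can be stable for all inertia and damping on such a set. In this sense the hypotheses of [1] on losses and active loads are necessary, up to a rotation.

The results have several limits. The machines that oscillate may have small damping or widely different inertias. In Proposition 5, the damping tends to zero and the governors approach integral action as the orbit shrinks. The stability of the periodic orbits is not determined. Infinite buses and voltage dynamics are not covered. The least damping that restores an energy function for a given network is not found here.
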